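# Commutative Information Algebras: The Size of Set Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohlas and Schmid showed that a finite commutative information algebra with carrier $\Phi$ is isomorphic to a set algebra over $|\Phi|-1$ possible worlds. We determine how far this number can be lowered for distributive algebras. Fix a finite semigroup $E$ of extraction operators, with its natural order, and let $m$ count the meet-irreducible pieces of information. In the worst case, the least number of worlds grows in one of only three ways. It equals $m$ if $E$ is a chain. It is $\Theta(m^2)$ if $E$ is not a chain but contains neither a three-element antichain nor a four-element zigzag. It is $2^{\Theta(m)}$ for every other $E$. In particular, the prime ideals do not suffice as worlds, contrary to a theorem stated by Kohlas and Schmid. If $E$ is allowed to vary, there are arbitrarily large distributive algebras with $m=O(\log|\Phi|)$ which need more than $|\Phi|/112$ worlds. Representations are required to preserve combination and extraction, but need not turn meets into unions.

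## 1 Introduction and Overview

In a set algebra, a piece of information is a set of possible worlds, combination is intersection, and extraction is saturation under one of a family of commuting equivalence relations. Kohlas & Schmid (2020), cited below as KS, proved that every commutative information algebra has this form. Their *principal up-set algebra* (KS, Theorem 2.22) uses one world for each non-contradictory piece of information, so it has $|\Phi|-1$ worlds in the finite case.

Much of KS is concerned with more economical choices of worlds. If $\Phi$ has $m$ meet-irreducible elements, at least $m$ worlds are needed, and $m$ may be as small as $\log_2|\Phi|$. For finite Boolean algebras, $m$ worlds are enough. Theorem 4.19 of KS, which takes the prime ideals as worlds, would give the same number for all finite distributive information algebras.

Section 2 develops a method for counting worlds. A five-element example shows that Theorem 4.19 of KS fails as stated, because the equivalences on the prime ideals need not commute. This leaves the whole range from $m$ to $2^m-1$ open. We also show that without distributivity a single operator can force $(1-o(1))|\Phi|$ worlds, with $m$ polylogarithmic in $|\Phi|$.

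Our main result, Theorem 4.4, settles the order of growth in the distributive case for every fixed finite semigroup $E$. Call $E$ *narrow* if, in its natural order, it contains neither a three-element antichain nor a four-element zigzag. For large $m$, the worst-case number of worlds is as follows.

| Semigroup $E$ | Lower bound | Upper bound |
|---|---|---|
| a chain | $m$ | $m$ |
| narrow, not a chain | $m^2/16-O_E(m)$ | $(m+1)^2/4$ |
| not narrow | $2^{m/4}$ | $2^m-1$ |

Section 3 proves the quadratic upper bound, with intersections of at most two prime ideals as worlds. Section 4 obtains the lower bounds from algebras built on graphs. Four operators already allow exponential growth. Theorem 4.6 then shows that, when $E$ may vary, the principal up-set algebra is optimal up to a constant factor even among distributive algebras with $m=O(\log|\Phi|)$.

The closest earlier work, apart from KS, is the representation of a distributive lattice with one quantifier by Cignoli (1991). The first line of the table is a direct consequence of it. The Boolean case goes back to Jónsson & Tarski (1951). Representations of semilattices with operators over their elements or filters appear in Jackson (2004) and Kikot et al. (2019), and the construction in Lemma 2.4 is a restriction of such a representation. Those works concern the existence of representations. We know of no earlier bounds of the kind given in the last two lines of the table.

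Throughout, operators are applied and composed by juxtaposition. Thus $ef{\uparrow}p$ means $e(f({\uparrow}p))$, where ${\uparrow}p=\{q:q\ge p\}$.

## 2 Representations and Types

### 2.1 Structures

An *information algebra* $A=(\Phi;E)$ consists of a commutative idempotent semigroup $(\Phi;\cdot)$ with unit $1$ and null element $0$, and a nonempty set $E$ of pairwise commuting maps $\Phi\to\Phi$ which is closed under composition. Each $e\in E$ must be an *extraction operator*:
$$e0=0,\qquad \phi\cdot e\phi=\phi,\qquad e(e\phi\cdot\psi)=e\phi\cdot e\psi .$$
Such operators are idempotent and preserve the information order, in which $\phi\le\psi$ means $\phi\cdot\psi=\psi$ (KS, Lemmas 2.1 and 2.5). We order $E$ by putting $e\le f$ iff $ef=f$. Then $ef$ is the supremum of $e$ and $f$.

**All algebras in this paper are finite and satisfy $0\ne1$.** So $\Phi$ is a lattice, and $m=m(A)$ denotes the number of its meet-irreducible elements. The algebra is *distributive* if this lattice is distributive and all operators preserve meets.

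We take $\Phi$, without loss of generality, to be a family of sets with intersection as combination and $\emptyset$ as null element. The information order is then reverse inclusion. A member of $\Phi$ is meet-irreducible iff it has a largest proper subset in $\Phi$.

In the distributive case, Birkhoff's theorem (Davey & Priestley, 2002) allows us to take for $\Phi$ the family of all up-sets of an ordered set $H$ with $m$ elements. The meet-irreducibles are the sets ${\uparrow}p$, and the operators preserve unions. Put
$$p\equiv_e q\quad\text{iff}\quad e{\uparrow}p=e{\uparrow}q .$$
If $e\le f$, then $p\equiv_eq$ implies $p\equiv_fq$. The following is the finite case of a result of Cignoli (1991).

**Lemma 2.1.** *In a distributive algebra, $eX$ is the union of the $\equiv_e$-classes which meet $X$.*

*Proof.* If $q\equiv_ep\in X$, then $q\in e{\uparrow}p\subseteq eX$. Conversely, let $q\in eX$ and put $Y=X\cap e{\uparrow}q$. Then $eY=eX\cap e{\uparrow}q$ contains $q$. Since $e$ preserves unions, $q\in e{\uparrow}p$ for some $p\in Y$. As also $p\in e{\uparrow}q$, we have $p\equiv_eq$. ∎

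In the other direction, suppose that saturation under an equivalence on $H$ maps up-sets to up-sets. Then it is an extraction operator on the up-sets, and it preserves unions (KS, Lemma 2.10).

**Definition 2.2.** A *representation* of $A$ over a set $U$ of *worlds* consists of an injective map $\rho:\Phi\to P(U)$ and pairwise commuting equivalences $\Theta_e$ on $U$, for $e\in E$, such that
$$\rho(0)=\emptyset,\quad \rho(1)=U,\quad \rho(X\cap Y)=\rho(X)\cap\rho(Y),\quad \rho(eX)=\sigma_e\rho(X).$$
Here $\sigma_e$ is saturation under $\Theta_e$. The *degree* $\deg A$ is the least possible size of $U$.

We write $\star$ for the relational product. The product of two commuting equivalences is the least equivalence containing both. Closing the family $(\Theta_e)$ under $\star$ shows that $A$ has a representation over $U$ exactly if it is isomorphic to a set algebra over $U$ in the sense of KS.

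We do not demand $\Theta_e\star\Theta_f=\Theta_{ef}$. The representations used for our upper bounds do satisfy this equation, so all results remain valid if it is imposed.

### 2.2 Types of worlds

Given a representation, the *type* of a world $u$ is
$$\tau u=\bigcap\{X\in\Phi:u\in\rho(X)\}.$$
It is a nonempty member of $\Phi$, and $u\in\rho(X)$ iff $\tau u\subseteq X$. All our lower bounds count types.

**Lemma 2.3.** *In every representation the following hold.*

1. *Every meet-irreducible member of $\Phi$ is the type of a world.*
2. *If $u\,\Theta_e\,v$, then $e\tau u=e\tau v$.*
3. *If $X\in\Phi$ is inclusion-minimal subject to $eX=e\tau u$, then $X$ is the type of a world $v$ with $u\,\Theta_e\,v$.*

*Proof.* 1. If $X'$ is the largest proper subset of $X$ in $\Phi$, then $\rho(X)\setminus\rho(X')$ is nonempty, and its members have type $X$.

2. We have $v\in\sigma_e\rho(\tau u)=\rho(e\tau u)$. So $\tau v\subseteq e\tau u$, and hence $e\tau v\subseteq e\tau u$. The other inclusion is symmetric.

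3. Since $u\in\rho(eX)=\sigma_e\rho(X)$, there is a world $v$ with $u\,\Theta_e\,v$ and $\tau v\subseteq X$. By item 2, $e\tau v=eX$. Minimality gives $\tau v=X$. ∎

Every element of $\Phi$ is a meet of meet-irreducibles. Hence item 1 and Theorem 2.22 of KS give
$$m\le\deg A\le|\Phi|-1\le2^m-1. \tag{1}$$

For better upper bounds we discard worlds from the principal up-set algebra.

**Lemma 2.4.** *Let $A$ be distributive, and let $U$ be a family of nonempty up-sets of $H$ which contains every ${\uparrow}p$. Assume that for all $e,f\in E$:*

**(W)** *If $X\in U$, $Y\in\Phi$ and $X\subseteq eY$, then some $Z\in U$ satisfies $Z\subseteq Y$ and $eZ=eX$.*

**(F)** *If $X,Y\in U$ and $efX=efY$, then some $Z\in U$ satisfies $eZ=eX$ and $fZ=fY$.*

*Then $A$ has a representation over $U$ with $\Theta_e\star\Theta_f=\Theta_{ef}$.*

*Proof.* Put $\rho(Y)=\{X\in U:X\subseteq Y\}$, and let $X\,\Theta_e\,Z$ mean $eX=eZ$. The map $\rho$ preserves intersections and both constants. It is injective because $U$ contains the principal up-sets.

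The inclusion $\sigma_e\rho(Y)\subseteq\rho(eY)$ follows from monotonicity, and the reverse inclusion is (W). The inclusion $\Theta_e\star\Theta_f\subseteq\Theta_{ef}$ follows from $ef=fe$, and the reverse inclusion is (F). In particular, the equivalences commute. ∎

### 2.3 Examples

*Prime ideals do not suffice*

Let $H=\{x,y,o\}$, where $x$ and $y$ are incomparable and $o$ is greatest. There are five up-sets. Let $a$ and $b$ be saturation under the partitions
$$\{x\},\{y,o\}\qquad\text{and}\qquad\{y\},\{x,o\},$$
respectively. Both $ab$ and $ba$ send every nonempty up-set to $H$. So $E=\{a,b,ab\}$ gives a distributive information algebra with $m=3$.

Suppose it had a representation with three worlds. These would be $u_x,u_y,u_o$, of types ${\uparrow}x,{\uparrow}y,{\uparrow}o$. Lemma 2.3(3) gives $u_x\,\Theta_b\,u_o\,\Theta_a\,u_y$. By commutation, $u_x\,\Theta_a\,w\,\Theta_b\,u_y$ for some $w$. Lemma 2.3(2) then forces $x,y\in\tau w$, so $w$ is a fourth world. By (1), the degree is $4$.

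Thus Theorems 4.13 and 4.19 of KS fail as stated. Their argument proves that the saturation operators commute on up-sets, whereas commutation of the equivalences requires this on all subsets. Theorem 2.22 of KS is not affected.

*One operator without distributivity*

**Proposition 2.5.** *There are arbitrarily large information algebras with a single operator such that $m\le(\log_2|\Phi|)^3$ and $\deg A=(1-o(1))|\Phi|$.*

*Proof.* Let $n\ge2$ and $k=n^2$, write $[n]=\{1,\dots,n\}$, and put $\Omega=([n]\times[k])\cup\{*\}$. Let $\Phi$ consist of $\Omega$, the sets $C_S=S\times[k]$ for $S\subseteq[n]$, and the graphs of all partial functions from $[n]$ to $[k]$. This family is closed under intersection and has $(k+1)^n+2^n$ members.

Let $\operatorname{dom}X$ be the set of first coordinates of pairs in $X$. Put $eX=\Omega$ if $\operatorname{dom}X=[n]$, and $eX=C_{\operatorname{dom}X}$ otherwise. The first two axioms are clear. The equation $e(eX\cap Y)=eX\cap eY$ is trivial if $eX=\Omega$. If $eX=C_S$, both sides equal $C_{S\cap\operatorname{dom}Y}$.

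The meet-irreducibles are $\Omega$ and the $nk$ singletons in $\Phi$, so $m=n^3+1\le(\log_2|\Phi|)^3$. Some world has type $\Omega$, and the graph of each total function is minimal subject to $eX=\Omega$. Lemma 2.3 gives $\deg A\ge k^n=(1-o(1))|\Phi|$. ∎

## 3 Algebras with a Narrow Semigroup

In this section $A$ is distributive and is given by the up-sets of $H$.

### 3.1 Maximal points

Call $p\in H$ *$e$-maximal* if it is maximal in its $\equiv_e$-class. If $e\le f$, every $f$-maximal point is $e$-maximal. An up-set which meets an $\equiv_e$-class contains an $e$-maximal point of that class.

**Lemma 3.1.**

1. *Let $e\le f$ and $p\equiv_ep'$. If $p$ is $f$-maximal and $p'$ is $e$-maximal, then $p'$ is $f$-maximal.*
2. *Let $e,f$ be arbitrary. If $p\equiv_{ef}q$ and $q$ is $ef$-maximal, there is an $e$-maximal point $r$ with $p\equiv_er\equiv_fq$.*

*Proof.* 1. Let $q\ge p'$ and $q\equiv_fp'$. The up-set $e{\uparrow}p$ contains $p'$ and hence $q$. So $q\equiv_eq'$ for some $q'\ge p$. Now $q'\equiv_fp$, which forces $q'=p$. Therefore $q\equiv_ep'$, which forces $q=p'$.

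2. Since $p\in ef{\uparrow}q$, the up-set $f{\uparrow}q$ meets the $\equiv_e$-class of $p$. Choose an $e$-maximal point $r$ in their intersection. Then $r\equiv_fq'$ for some $q'\ge q$. As $q'\equiv_{ef}q$, we have $q'=q$. ∎

### 3.2 Forks and patches

**Definition 3.2.** A *zigzag* consists of four elements $a,b,c,d$ whose only strict comparabilities are $d<a$, $d<b$ and $c<b$. The semigroup $E$ is *narrow* if it contains neither a zigzag nor a three-element antichain.

For instance, every $E$ generated by two operators is narrow. Assume for the rest of this section that $E$ is narrow.

We use the standard characterization of series-parallel orders (Valdes, Tarjan & Lawler, 1982): a finite ordered set with at least two elements and no zigzag is either a linear sum or a disjoint union of two nonempty ordered sets. Since $E$ has no three-element antichain, it is therefore a linear sum of *layers*. Each layer is a single element or the union of two mutually incomparable nonempty chains.

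For each layer of the second kind, list the least elements of its two chains in some fixed order $(a,b)$, and call this pair a *fork*. The product $ab$ lies in a higher layer. This gives three facts.

- If $(a,b)$ is a fork, every $e\in E$ satisfies $e\ge a$, or $e\ge b$, or $e<a,b$.
- If $e$ and $f$ are incomparable, then, after possibly exchanging them, there is a fork $(a,b)$ with $e\ge a$, $f\ge b$ and $ef=ab$.
- For distinct forks $(a,b)$ and $(c,d)$, either $ab<c,d$ or $cd<a,b$. In the first case we call $(c,d)$ the *higher* fork.

**Definition 3.3.** A *patch* for the fork $(a,b)$ is a pair $(p,q)$ of points of $H$ such that

- (P1) $q\in a{\uparrow}p$ and $p\in b{\uparrow}q$;
- (P2) $p\not\equiv_aq$ and $p\not\equiv_bq$;
- (P3) $p$ is $a$-maximal but not $b$-maximal, and $q$ is $b$-maximal but not $a$-maximal.

The *up-set of the patch* is ${\uparrow}p\cup{\uparrow}q$.

Call an up-set $X$ *$e$-simple* if $eX=e{\uparrow}s$ for some $s\in H$.

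**Lemma 3.4.** *Let $X$ be the up-set of a patch $(p,q)$ for $(a,b)$.*

1. *If $e\ge a$, then $eX=e{\uparrow}p$. If $e\ge b$, then $eX=e{\uparrow}q$.*
2. *If $e<a,b$, then $X$ is not $e$-simple, and $eX$ determines the unordered pair formed by the two distinct $\equiv_e$-classes of $p$ and $q$.*
3. *If $e<a,b$, and $p'\equiv_ep$ and $q'\equiv_eq$ are $e$-maximal, then $(p',q')$ is a patch for $(a,b)$.*

*Proof.* 1. Condition (P1) gives $aX=a{\uparrow}p$ and $bX=b{\uparrow}q$. Apply $e$.

2. If $p\in e{\uparrow}q$, then $p\in a{\uparrow}q$, and (P1) gives $p\equiv_aq$. This contradicts (P2). Likewise $q\notin e{\uparrow}p$. So $e{\uparrow}p$ and $e{\uparrow}q$ are incomparable. Their union is $eX$, and hence they are precisely the maximal members of $\{e{\uparrow}s:s\in eX\}$.

3. Conditions (P1) and (P2) depend only on the $\equiv_a$- and $\equiv_b$-classes of the two points, and these are unchanged. Both $p$ and $p'$ are $e$-maximal. By Lemma 3.1(1), for $f\in\{a,b\}$, one of them is $f$-maximal iff the other is. The same holds for $q$ and $q'$, which proves (P3). ∎

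### 3.3 A quadratic representation theorem

Let $U$ consist of the principal up-sets and the up-sets of all patches for all forks.

**Lemma 3.5.** *The family $U$ satisfies (W) and (F).*

*Proof.* For (W), let $X\in U$ and $X\subseteq eY$. If $eX=e{\uparrow}s$, choose $s'\in Y$ with $s'\equiv_es$, and put $Z={\uparrow}s'$. If $X$ is not $e$-simple, it comes from a patch $(p,q)$ for a fork $(a,b)$ with $e<a,b$. Choose $e$-maximal points $p',q'\in Y$ with $p'\equiv_ep$ and $q'\equiv_eq$. By Lemma 3.4(3), $Z={\uparrow}p'\cup{\uparrow}q'$ belongs to $U$, and it is as required.

Condition (F) is trivial for comparable operators. For incomparable ones it suffices to treat a fork $(a,b)$. Put $t=ab$, and let $X,Y\in U$ satisfy $tX=tY$.

*Case 1: $X$ and $Y$ are $t$-simple.* By Lemma 3.4(2), neither comes from a fork higher than $(a,b)$. So Lemma 3.4(1) provides points $p_0,q_0$ with
$$aX=a{\uparrow}p_0,\qquad bY=b{\uparrow}q_0,\qquad p_0\equiv_tq_0 .$$
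If there is a point $r$ with
$$p_0\equiv_ar\equiv_bq_0, \tag{2}$$
take $Z={\uparrow}r$. Assume there is none.

Choose a $t$-maximal point $q_1\ge q_0$ with $q_1\equiv_tq_0$. Lemma 3.1(2) gives an $a$-maximal point $p$ with $p_0\equiv_ap\equiv_bq_1$. In particular, $p\in b{\uparrow}q_0$. If $p$ were $b$-maximal, it would be $t$-maximal by Lemma 3.1(1). Lemma 3.1(2) would then give $r$ with $q_0\equiv_br\equiv_ap$, a solution of (2). So $p$ is not $b$-maximal.

Symmetrically, there is a point $q\in a{\uparrow}p_0$ with $q\equiv_bq_0$ which is $b$-maximal but not $a$-maximal. Thus $(p,q)$ satisfies (P1) and (P3). It satisfies (P2) because neither $p$ nor $q$ solves (2). Its up-set $Z$ has $aZ=a{\uparrow}p=aX$ and $bZ=b{\uparrow}q=bY$.

*Case 2: $X$ and $Y$ are not $t$-simple.* Then they come from patches $(p,q)$ and $(p',q')$ for forks lying above $t$. These forks coincide. Otherwise, let $(c,d)$ be the lower one. We would have $cX=cY$, although by Lemma 3.4 exactly one of $X,Y$ is $c$-simple.

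Call the common fork $(c,d)$. From $cX=cY$ we get $p\equiv_cp'$. So $p\equiv_tq'$ would imply $p'\equiv_cq'$, contrary to (P2). Lemma 3.4(2) therefore gives $p\equiv_tp'$ and $q\equiv_tq'$.

By (P3), $p'$ and $q'$ are $t$-maximal. Lemma 3.1(2) yields $a$-maximal points $p'',q''$ with
$$p\equiv_ap''\equiv_bp',\qquad q\equiv_aq''\equiv_bq'.$$
Since $a<c,d$, Lemma 3.4(3) shows that $(p'',q'')$ is a patch for $(c,d)$. Its up-set $Z$ satisfies $aZ=aX$ and $bZ=bY$. ∎

**Theorem 3.6 (Representation Theorem).** *If $A$ is a finite distributive information algebra and $E$ is narrow, then*
$$\deg A\le\left\lfloor\frac{(m+1)^2}{4}\right\rfloor .$$
*If $E$ is a chain, then $\deg A=m$.*

*Proof.* By Lemmas 2.4 and 3.5, it remains to count $U$. If $E$ is a chain, there are no forks, so $|U|=m$, and (1) gives equality.

In general, no point is both the first component of a patch for a fork $(a,b)$ and the second component of a patch for a fork $(c,d)$. Such a point would be $a$-maximal and $d$-maximal, but neither $b$-maximal nor $c$-maximal. This is impossible, because any two forks, equal or not, satisfy $b\le d$ or $c\le a$.

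Moreover, a maximal element of $H$ occurs in no patch. So the first and the second components range over disjoint sets of total size at most $m-1$. Hence
$$|U|\le m+\lfloor(m-1)^2/4\rfloor=\lfloor(m+1)^2/4\rfloor .\qquad ∎$$

## 4 Algebras Built on Graphs

### 4.1 Construction

A *face* of a finite graph is a vertex, an edge or the empty face $o$, each regarded as a set of vertices. We write $x$ for $\{x\}$ and $xy$ for $\{x,y\}$. The set of neighbours of $x$ is $N(x)$.

Let $H$ be a set of faces containing $o$, equipped with an order in which $o$ is greatest. For a set $S$ of vertices, let $\epsilon_S$ be saturation under the equivalence $p\cap S=q\cap S$ on $H$. The *$S$-trace* of $X\subseteq H$ is
$$\{p\cap S:p\in X\}\setminus\{o\}.$$
Two nonempty up-sets have the same image under $\epsilon_S$ iff they have the same $S$-trace.

**Lemma 4.1.** *Let $\mathcal D$ be a nonempty family of vertex sets which is closed under intersection. Assume that for all $S,T\in\mathcal D$:*

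- (G1) *$\epsilon_S$ maps up-sets to up-sets.*
- (G2) *If $q\in H$ is disjoint from $S\cap T$, some $r\in H$ disjoint from $T$ satisfies $r\cap S=q\cap S$.*
- (G3) *For each $x\in S\cap T$, one of $S\cap N(x)$ and $T\cap N(x)$ contains the other.*

*Then $\epsilon_S\epsilon_T=\epsilon_{S\cap T}$ on up-sets, so these operators define a distributive information algebra.*

*Proof.* Clearly $\epsilon_S\epsilon_TX\subseteq\epsilon_{S\cap T}X$. For the converse, let $X$ be an up-set, and let $q\in H$ agree with some $p\in X$ on $S\cap T$.

If $q$ is disjoint from $S\cap T$, take $r$ from (G2). Since $o\in X$, we have $r\in\epsilon_TX$ and $q\in\epsilon_S\epsilon_TX$.

Otherwise $p$ and $q$ share a vertex $x\in S\cap T$, and both are contained in $\{x\}\cup N(x)$. By (G3), they agree on $S$ or on $T$. Again $q\in\epsilon_S\epsilon_TX$. ∎

If $H$ contains all faces, (G2) holds with $r=q\cap S$.

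### 4.2 Prescribing the semigroup

Fix a finite commutative idempotent semigroup $E$ which is not a chain, and let $k\ge1$. We use the vertex sets
$$V_x=\{x_1,\dots,x_k\},\qquad V_y=\{y_1,\dots,y_k\},\qquad V_z=\{z_1,\dots,z_k\},$$
and abbreviate their unions by $V_{xy}$, $V_{yz}$ and so on. Each of our graphs contains the path
$$x_1,\ y_1,\ x_2,\ y_2,\ \dots,\ x_k,\ y_k .$$

We shall select elements $a,b$, and possibly $c$, of $E$. For $e\in E$, let $D(e)$ be the union of $V_x$ if $e\le a$, of $V_y$ if $e\le b$, and of $V_z$ if $c$ was selected and $e\le c$. Then $D(ef)=D(e)\cap D(f)$. There are four constructions.

**I.** Select any incomparable $a,b$. The graph is the path alone, and $H$ consists of all its $4k$ faces.

**II.** Suppose $E$ contains a zigzag $a,b,c,d$, labelled as in Definition 3.2. Then
$$D(a)=V_x,\quad D(b)=V_y,\quad D(c)=V_{yz},\quad D(d)=V_{xy},$$
and every value of $D$ which contains $V_z$ contains $V_y$. Add the vertices $z_i$ and the edges $x_iz_i$ to the path. Let $H$ consist of all $6k$ faces.

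If $E$ is not narrow but has no zigzag, select an antichain $a,b,c$. Then $D(a)=V_x$, $D(b)=V_y$ and $D(c)=V_z$. At most one of $V_{xy},V_{xz},V_{yz}$ is a value of $D$. For instance, $D(d)=V_{xy}$ and $D(d')=V_{yz}$ would make $a,b,d',d$ a zigzag. After renaming, two cases remain.

**III.** Some $d$ has $D(d)=V_{xy}$. Add the vertices $z_i$ and the edges $x_iz_i$ and $y_iz_i$ to the path. Let $H$ consist of all $7k$ faces.

**IV.** None of $V_{xy},V_{xz},V_{yz}$ is a value of $D$. Use the graph of III, but let $H$ consist only of $o$ and the edges. Then $|H|=4k$.

In each construction, order $H$ so that $o$ is greatest and all other faces are pairwise incomparable. We check the hypotheses of Lemma 4.1 for the family of values of $D$.

Condition (G1) holds because the nonempty up-sets are just the sets containing $o$. Conditions (G2) and (G3) are trivial for comparable $S,T$. Incomparable values of $D$ are disjoint, except for $V_{xy}$ and $V_{yz}$ in II. There $V_{yz}\cap N(y_i)$ is empty, so (G3) always holds.

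Condition (G2) needs checking only in IV, where $S$ and $T$ are two of $V_x,V_y,V_z$. If $q$ misses $S$, take $r=o$. Otherwise take an edge from the vertex of $q\cap S$ to the third of these sets.

To make distinct elements of $E$ act differently, adjoin to $H$ the antichain $H_0=\{0,1\}^E$, with no comparabilities or equivalences between $H$ and $H_0$. Let $e$ act on subsets of $H$ as $\epsilon_{D(e)}$, and on subsets of $H_0$ as saturation under agreement on the coordinates $f\ge e$. The operators on $H_0$ are distinct and compose as in $E$. We obtain a distributive algebra $A_k$ whose semigroup is isomorphic to $E$, with
$$m(A_k)=|H|+2^{|E|}.$$

### 4.3 Three rates of growth

Fix any representation of $A_k$. By Lemma 2.3(2), the set of worlds whose type is contained in $H$ is closed under every $\Theta_e$. We consider only these worlds. The *$e$-trace* of such a world is the $D(e)$-trace of its type. Lemma 2.3 gives two rules.

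*Invariance.* Worlds related by $\Theta_e$ have the same $e$-trace.

*Selection.* For each member of the $e$-trace of $u$, select one face in $H$ whose intersection with $D(e)$ is that member. Then some world in the $\Theta_e$-class of $u$ has as its type exactly the selected faces together with $o$.

We refer to the second rule as *selecting along $e$*.

**Lemma 4.2.** *In construction I, $\deg A_k\ge k^2$.*

*Proof.* Start at a world $u_1$ of type $\{x_1y_1,o\}$. Select alternately along $b$ and $a$, following the edges of the path. This produces worlds $u_i$ of type $\{x_iy_i,o\}$, for $1\le i\le k$, all in one class of $\Theta_a\star\Theta_b$.

So for all $i,j$ there is a world $w$ with $u_i\,\Theta_a\,w\,\Theta_b\,u_j$. It has $a$-trace $\{x_i\}$ and $b$-trace $\{y_j\}$. These $k^2$ worlds are distinct. ∎

In the other constructions, a world supplied by commutation can be fed back into the argument. Each round enlarges its trace.

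**Lemma 4.3.** *In constructions II and III, $\deg A_k\ge4^{k-1}$. In construction IV, $\deg A_k\ge3^{k-1}$.*

*Proof.* We show by induction on $j\le k$ that some world has $a$-trace $\{x_1,\dots,x_j\}$. For $j=1$, take a world of type $\{x_1y_1,o\}$.

Let $u$ have this trace, with $j<k$. Along $a$, select $x_iz_i$ for $i<j$, and $x_jy_j$. The resulting world has $b$-trace $\{y_j\}$. Next select $y_jx_{j+1}$ along $b$, and then $x_{j+1}y_{j+1}$ along $a$. We reach a world $v$ with $b$-trace $\{y_{j+1}\}$ in the $(\Theta_a\star\Theta_b)$-class of $u$.

Choose $w$ with $u\,\Theta_a\,w\,\Theta_b\,v$. By invariance, the vertices of $V_{xy}$ occurring in $\tau w$ are exactly
$$x_1,\ \dots,\ x_j,\ y_{j+1}. \tag{3}$$
No two of these vertices are adjacent.

In IV, every nonempty face is an edge. So the nonempty faces in $\tau w$ are exactly
$$x_1z_1,\ \dots,\ x_jz_j,\ y_{j+1}z_{j+1}. \tag{4}$$
The $c$-trace of $w$ is therefore $\{z_1,\dots,z_{j+1}\}$. Select $x_1z_1,\dots,x_{j+1}z_{j+1}$ along $c$.

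In III, the $d$-trace of $w$ consists of the vertices (3). Select the faces (4) along $d$, and continue as in IV.

In II, the $d$-trace of $w$ again consists of the vertices (3). Along $d$, select $x_1z_1,\dots,x_jz_j$ and the vertex $y_{j+1}$. The new world has $c$-trace $\{z_1,\dots,z_j,y_{j+1}\}$. Along $c$, select $x_1z_1,\dots,x_jz_j$ and $x_{j+1}y_{j+1}$.

In each case we arrive at a world with $a$-trace $\{x_1,\dots,x_{j+1}\}$. This completes the induction.

Finally, select along $a$ from a world with $a$-trace $\{x_1,\dots,x_k\}$. For $i\ge2$, the vertex $x_i$ lies in the three edges $y_{i-1}x_i$, $x_iy_i$ and $x_iz_i$. In II and III it is also a member of $H$ itself. Different selections give different types, and the bounds follow. ∎

For a finite commutative idempotent semigroup $E$ and $m\ge2^{|E|}$, let $\deg_E(m)$ be the largest degree of a distributive information algebra which has at most $m$ meet-irreducibles and whose semigroup is isomorphic to $E$. There are such algebras with exactly $m$ meet-irreducibles: add isolated points, each forming a class by itself, to $H_0$.

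**Theorem 4.4 (Trichotomy).** *Let $E$ be a finite commutative idempotent semigroup, and let $m\ge2^{|E|}$.*

1. *If $E$ is a chain, then $\deg_E(m)=m$.*
2. *If $E$ is narrow but not a chain, then*
$$\left\lfloor\frac{m-2^{|E|}}{4}\right\rfloor^2\le\deg_E(m)\le\left\lfloor\frac{(m+1)^2}{4}\right\rfloor .$$
3. *If $E$ is not narrow, then $2^{m/4}\le\deg_E(m)\le2^m-1$ for all sufficiently large $m$.*

*Proof.* Item 1 and the upper bounds follow from Theorem 3.6 and (1). Lemma 4.2 gives the lower bound in item 2.

If $E$ is not narrow, one of the constructions II, III and IV applies. Take $k$ as large as possible subject to $m(A_k)\le m$. Lemma 4.3 gives a degree of at least $2^{2m/7-O_E(1)}$ in II and III, and at least $3^{m/4-O_E(1)}$ in IV. Both eventually exceed $2^{m/4}$. ∎

For example, the semigroup of all cylindrifications in two variables falls under item 2, and the one in three variables falls under item 3. The four-element semigroup $\{a,b,c,t\}$ with $ab=ac=bc=t$ also falls under item 3.

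### 4.4 Optimality of the principal up-set algebra

The lower bounds of Lemma 4.3 are fixed powers of $|\Phi|$. To reach a constant fraction of $|\Phi|$, we let $E$ grow and use an order on the faces which has few up-sets.

*The algebra*

Let $n\ge1$. Take a path $s_0,s_1,\dots,s_{2n}$, and attach a new vertex $l_i$ to $s_i$ for $i=2,4,\dots,2n$. Only these $n$ new vertices will be called *leaves*. Both $s_i$ and $l_i$ have *index* $i$. Let $H$ consist of all $6n+2$ faces.

A face which contains a path vertex has as its *level* the largest index of its vertices. Order $H$ as follows. The face $o$ is greatest. In addition, $p<q$ whenever $p$ has level $i$ and all vertices of $q$ have index at most $i-2$. This relation is irreflexive and transitive, and the only face strictly above a leaf is $o$.

Let $\mathcal D$ consist of the vertex sets whose complement $K$ satisfies two conditions.

- (K1) If $s_i\in K$, then $K$ contains all vertices of index at most $i-2$, and also $l_{i-1}$ if it exists.
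- (K2) If $l_i\in K$, then $s_{i-1}\in K$.

These complements are closed under union, so $\mathcal D$ is closed under intersection. We verify the hypotheses of Lemma 4.1.

For (G1), let $X$ be an up-set, let $q$ agree with $p\in X$ on $S\in\mathcal D$, and let $q<q'$. We may assume $q'\ne o$, so that $q$ has some level $i$. If $s_i\notin S$, then $q'$ misses $S$ by (K1), and so it agrees on $S$ with $o\in X$. If $s_i\in S$, then $s_i\in p$. So $p$ has level at least $i$, and $p<q'$. In both cases $q'\in\epsilon_SX$.

Condition (G2) holds because $H$ contains all faces. For (G3), list the neighbours of $s_i$ in the order $s_{i-1},l_i,s_{i+1}$, omitting those which do not exist. By (K1) and (K2), each complement $K$ meets this list in an initial segment. A leaf has only one neighbour.

We thus obtain a distributive information algebra $B_n$.

*Counting worlds*

**Lemma 4.5.** *Fix a representation of $B_n$. Let $i$ be even with $0\le i\le2n$, and let $J$ be a set of leaves of index greater than $i$. Then there is a world $u$ such that $s_i$ occurs in $\tau u$, and the vertices of index greater than $i$ occurring in $\tau u$ are exactly those in $J$.*

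*Proof.* We use downward induction on $i$. For $i=2n$, take a world of type ${\uparrow}s_{2n}$. Now let $i\ge2$, and let $u$ be a world for $(i,J)$. We construct worlds for $(i-2,J)$ and $(i-2,J\cup\{l_i\})$.

Let $W$ be the set of vertices of index greater than $i$, and put
$$S=W\cup\{l_i,s_{i-1}\},\qquad T=W\cup\{s_i,s_{i-2}\}.$$
The complement of $S$ consists of $s_i$ and all vertices of index at most $i-2$. The complement of $T$ consists of $l_i$, $s_{i-1}$, the leaf $l_{i-2}$ if it exists, and all vertices of index at most $i-3$. Both satisfy (K1) and (K2). Put $a=\epsilon_S$ and $b=\epsilon_T$.

No path vertex of index greater than $i$ occurs in $\tau u$. So the leaves in $J$ occur only as one-element faces, and $\tau u$ contains a face of level $i$. Being an up-set, it contains the face $s_{i-2}$. Its $T$-trace is therefore $J\cup\{s_i,s_{i-2}\}$.

For a face $p$, write $[p]$ for the up-set ${\uparrow}p\cup J$. Each of
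$$[s_i],\qquad[s_il_i],\qquad[s_is_{i-1}]$$
has the same $T$-trace as $\tau u$. Each is minimal with this property, since an up-set contained in it with that trace must contain $J$ and the unique face in which $s_i$ occurs. By Lemma 2.3(3), they are the types of worlds $v_0,v_1,v_2$ in the $\Theta_b$-class of $u$. Their $S$-traces are, respectively,
$$J,\qquad J\cup\{l_i\},\qquad J\cup\{s_{i-1}\}.$$

In the same way, $[s_{i-1}s_{i-2}]$ is a minimal up-set with $S$-trace $J\cup\{s_{i-1}\}$. So it is the type of a world $v_3$ with $v_2\,\Theta_a\,v_3$. Its $T$-trace is $J\cup\{s_{i-2}\}$.

The four worlds lie in one class of $\Theta_a\star\Theta_b$. For $j=0,1$, choose $w_j$ with $v_j\,\Theta_a\,w_j\,\Theta_b\,v_3$. Then $\tau w_j$ has the $S$-trace of $\tau v_j$ and the $T$-trace of $\tau v_3$. Now $S\cup T$ consists of $s_{i-2}$ and all vertices of larger index. Hence $w_0$ and $w_1$ are the required worlds. ∎

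**Theorem 4.6.** *There are arbitrarily large finite distributive information algebras $A$ with*
$$m(A)\le6\log_2|\Phi|+2\qquad\text{and}\qquad\deg A>\frac{|\Phi|}{112}.$$

*Proof.* Take $A=B_n$. Lemma 4.5 with $i=0$ gives $\deg A\ge2^n$. By (1), $|\Phi|>2^n$, and the bound on $m=6n+2$ follows. It remains to count the up-sets of $H$.

There are $2^n+1$ up-sets in which no path vertex occurs. Consider any other up-set, and let $j$ be the largest level of its faces. It contains all faces whose vertices have index at most $j-2$. So it is determined by a nonempty set of faces of level $j$, a set of faces of level $j-1$, and a set of leaves of index at least $j-1$.

Level $0$ has one face, each odd level has two, and each positive even level has three. Thus $j=0$ contributes at most $2^n$ up-sets, and $j=1$ at most $6\cdot2^n$. For $h\ge1$, the values $j=2h$ and $j=2h+1$ together contribute at most $(7\cdot4+3\cdot8)\,2^{n-h+1}$. Therefore
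$$|\Phi|\le1+8\cdot2^n+52\,(2^{n+1}-2)<112\cdot2^n .\qquad ∎$$

## 5 Summary

For a fixed finite semigroup of extraction operators, the worst-case number of worlds needed by a distributive information algebra is linear, quadratic or exponential in the number of its prime ideals. No other rate occurs. Growth ceases to be linear as soon as two operators are incomparable. It becomes exponential as soon as the operators include a three-element antichain or a zigzag.

The three cases also differ in what a world has to be. The pieces of information true in a world $u$ form an ideal, namely the intersection of the prime ideals $\{X:p\in X\}$ for the minimal points $p$ of $\tau u$. For a chain of operators, one prime ideal per world is enough. For a narrow semigroup, two are enough. For every other semigroup, the proof of Lemma 4.3 exhibits algebras in which every representation has worlds requiring linearly many.

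When the semigroup may vary, the general representation theorem of Kohlas and Schmid can be improved by at most a constant factor, even for distributive algebras with logarithmically many prime ideals. We have not determined the best constants in Theorem 4.4. We also do not know whether the fraction $1/112$ in Theorem 4.6 can be raised to $1-o(1)$ while keeping $m=O(\log|\Phi|)$.
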